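\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{hyperref}
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}\ }

\title{A short proof of distribution-dependent concentration inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Wu and Zhang extended Hoeffding's and McDiarmid's inequalities to functions whose bounds vary over the cells of a product partition. Their argument rests on Hoeffding's lemma and, for general functions, on a martingale decomposition. We give a short, self-contained proof of both extensions with the same constants. The main observation is that a pointwise inequality of Delyon, applied at the midpoint of the range, gives Hoeffding's lemma upon taking expectations. The sharp constant arises as $1/8=1/24+1/12$, and the only calculus needed is one derivative of one explicit function. An induction on the number of coordinates finishes the proof.
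\end{abstract}

\section{Introduction}
Hoeffding's inequality \cite{Hoeffding} and McDiarmid's inequality \cite{McDiarmid} control a function of independent variables through the largest effect of each variable. If this effect is large only on a small part of the sample space, the resulting bound is wasteful. Wu and Zhang \cite{WZ} therefore divided the space into product cells and allowed each cell its own constants. Their main results, Theorems 1 and 2 of \cite{WZ}, bound the probability of a deviation from the cell mean by a weighted average of Gaussian-type tails.

With a single cell, these results are the two classical inequalities. A proof that quotes those inequalities, or Hoeffding's lemma, thus leaves out the substantial part of the work. This is the part that we simplify.

\head{Main results.} We prove Theorems 1 and 2 and Corollaries 1 and 2 of \cite{WZ}, and we keep their numbering. Besides basic properties of the integral, the proof uses Fubini's theorem, the bound $1+u\le e^u$, and the identity
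\begin{equation}\label{der}
\frac{d}{dy}\Big[\Big(1+y+\frac{y^2}{3}\Big)e^{y^2/6-y}\Big]=\frac{y^3}{9}\,e^{y^2/6-y}.
\end{equation}

\head{Motivation.} The usual proofs take an expectation first and then carry out a second-order analysis of a function that depends on the distribution. If the estimate is made pointwise, before the expectation, then linearity of expectation does the rest.

\head{Outline.} Section~2 reviews earlier proofs and says what we borrow. Section~3 fixes notation, and Section~4 states the hypotheses. Section~5 contains the whole proof and a comparison with the standard ones. Section~6 treats an unbounded loss, and Section~7 concludes.

\section{Related Work}
Wu and Zhang \cite{WZ} apply the exponential moment method on each cell and add the results. We keep their reduction to cells. Combes \cite{Combes} considers a single good set that need not be a product, and pays for this with a shift in the deviation.

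The shortest complete proofs we know on one cell have three parts: Hoeffding's lemma, its iteration over the coordinates, and the exponential Markov inequality. The lemma has two standard proofs. Hoeffding \cite{Hoeffding} reduces to a two-point law and estimates a second derivative. The proof in \cite[Lemma 2.2]{BLM} identifies the second derivative of the cumulant generating function with a variance under a tilted law. The iteration is usually written with a Doob martingale \cite{McDiarmid}, but induction on the dimension is also standard \cite{Talagrand,Ledoux}.

Other routes need further tools. The entropy and transportation proofs \cite[Chapters 6 and 8]{BLM} combine a tensorization theorem with Hoeffding's lemma or Pinsker's inequality. Bounding the exponential by its chord and optimizing gives Specht's ratio \cite{Specht}, the best bound on $\E e^Y/e^{\E Y}$ for a range of given length. A separate estimate is then needed to reach Hoeffding's constant; see \cite{Rio} for refinements of McDiarmid's inequality in this direction. The stability argument of \cite{SU} loses in the constant, and \cite{Mulzer} surveys further proofs for sums. The appendix of \cite{LPW} offers another proof of a form of Hoeffding's lemma. We have seen only an excerpt of it and do not include it in our comparison.

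The work closest to our argument is Delyon's \cite{Delyon}. The inequality
\begin{equation}\label{delyon}
e^{y}\le e^{y^2/6}\Big(1+y+\frac{y^2}{3}\Big),\qquad y\in\mathbb R,
\end{equation}
is his. He applies it to centred martingale increments to obtain self-normalized bounds; see also \cite{HRMS}. The credit divides as follows.

$\blacksquare$ Inequality (\ref{delyon}), which we reprove, the reduction to cells, and induction on the dimension are known. So is centring at the midpoint, which is the usual way to bound the variance of a bounded variable.

$\blacksquare$ Our contribution is to apply (\ref{delyon}) at the midpoint, to a variable whose mean need not vanish, and so obtain the sharp form of Hoeffding's lemma at once. We have not found this derivation in the literature, although so short an argument may have been noticed before.

\section{Notations and Definitions}
The following conventions hold throughout.

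$\blacksquare$ We write $\mathbb N_n=\{1,\ldots,n\}$. All sets and functions are measurable.

$\blacksquare$ $(\Omega,\mathcal A,\PP)$ is the product of arbitrary probability spaces $(\Omega_i,\mathcal A_i,\PP_i)$, $i\in\mathbb N_n$. The variable $X_i$ is a function of the $i$th coordinate.

$\blacksquare$ $F=f(X_1,\ldots,X_n)$ is a real-valued function on $\Omega$. When the $X_i$ are real, $S_n=X_1+\cdots+X_n$.

$\blacksquare$ For $t>0$ and $v=0$, the expression $\exp(-2t^2/v)$ means $0$.

\head{Definition 1 (Bounded differences \cite{McDiarmid})} A real function $g$ on a product of $n$ sets is \emph{difference-bounded by} $(c_1,\ldots,c_n)\in[0,\infty)^n$ if, for each $i$, changing only the $i$th coordinate changes $g$ by at most $c_i$.

\medskip
Any two values of such a function differ by at most $\sum_i c_i$. In particular it is bounded, so all the integrals in Section~5 exist.

\section{Fixing the Hypotheses of the Extended Inequalities}
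The hierarchy conditions of \cite{WZ} are used there in the following sense: each bound holds on the corresponding cell, and the cells are products. We first check that the theorems require this reading.

\subsection{Two cases that must be excluded}
In both examples, $U$ and $V$ are independent fair bits and $t=1/2$.

\head{Example 1} Let $n=1$, $\omega_1=(U,V)$ and $X_1=U$, and partition by the value of $V$. The variable $X_1$ falls in each of $[0,1/4]$ and $[3/4,1]$ with probability $1/2$, which is also the probability of each cell. Yet it always lies at distance $1/2$ from its cell mean, whereas the bound of Theorem 1 would be $2e^{-8}$. So it is not enough for intervals and cells to have matching probabilities.

\head{Example 2} Let $n=2$, $\omega=(U,V)$ and $F=U$, and partition into $\{U=V\}$ and $\{U\ne V\}$. No two points of one part differ in exactly one coordinate, so the constants $c_1=c_2=1/4$ are valid within each part. Again the deviation is always $1/2$, whereas the bound of Theorem 2 would be $2e^{-4}$. So the product structure cannot be dropped.

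\subsection{Assumptions}
\head{Condition 1 (Product cells)} Each $\Omega_i$ is the disjoint union of $A_{i1},\ldots,A_{ik}$. For $\bj=(j_1,\ldots,j_n)\in\mathbb N_k^n$, put $\widetilde A_{\bj}=\prod_{i}A_{ij_i}$. These cells generate a $\sigma$-algebra $\mathcal B$.

\head{Assumption 1 (Hierarchy-bounded)} For all $i$ and $j$, we have $a_{ij}\le X_i\le b_{ij}$ almost surely on $A_{ij}$.

\head{Assumption 2 (Hierarchy-difference-bounded)} For every $\bj$, the restriction of $F$ to $\widetilde A_{\bj}$ is difference-bounded by $(c_{1\bj},\ldots,c_{n\bj})$.

\medskip
In \cite{WZ} the constant $c_{i\bj}$ depends only on $i$ and $j_i$. We do not need this restriction.

\section{Proof of the Extended Hoeffding and McDiarmid Inequalities}
We use two lemmas. The first is Hoeffding's lemma, with the new proof.

\head{Lemma 1} If a random variable $Y$ takes its values in an interval of length $c$, then
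\[
\E e^Y\le \exp(\E Y+c^2/8).
\]

\head{Proof} Identity (\ref{der}) follows from the product rule, since
\[
\Big(1+\frac{2y}{3}\Big)+\Big(1+y+\frac{y^2}{3}\Big)\Big(\frac y3-1\Big)=\frac{y^3}{9}.
\]
The derivative has the sign of $y$, so the function differentiated in (\ref{der}) is at least its value $1$ at the origin. This is (\ref{delyon}).

Adding a constant to $Y$ multiplies both sides of the claim by the same factor, so we may assume $|Y|\le c/2$. Both factors on the right of (\ref{delyon}) are positive, and we may replace $Y^2$ by $c^2/4$ in each. Taking expectations and using $1+u\le e^u$, we get
\[
\E e^Y\le e^{c^2/24}\Big(1+\E Y+\frac{c^2}{12}\Big)\le \exp\Big(\E Y+\frac{c^2}{8}\Big).\tag*{$\square$}
\]

\head{Lemma 2} Let $\mu=\mu_1\otimes\cdots\otimes\mu_n$ be a product probability measure, and let $g$ be difference-bounded by $(d_1,\ldots,d_n)$. Then
\[
\mu(g\ge0)\le\exp\Big(\int g\,d\mu+\frac18\sum_{i=1}^n d_i^2\Big).
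\]

\head{Proof} For $n=0$ the function $g$ is a constant, and the claim says that $e^g\ge1$ if $g\ge0$. For $n\ge1$, let $Y(x)$ be the mean of $g(\cdot,x)$ over the first $n-1$ coordinates. Averaging $|g(\cdot,x)-g(\cdot,x')|\le d_n$ shows that $Y$ takes its values in an interval of length $d_n$. Apply the induction hypothesis to each $g(\cdot,x)$ and integrate in $x$:
\[
\mu(g\ge0)\le \exp\Big(\frac18\sum_{i<n}d_i^2\Big)\int e^{Y}d\mu_n .
\]
Since $\int Y\,d\mu_n=\int g\,d\mu$, Lemma 1 gives the claim. \hfill$\square$

\medskip
We can now state and prove the two theorems of Wu and Zhang.

\head{Theorem 1} Under Condition 1 and Assumption 1, every $t>0$ satisfies
\[
\PP\big(|S_n-\E(S_n|\mathcal B)|\ge t\big)\le 2\sum_{\bj\in\mathbb N_k^n}\PP(\widetilde A_{\bj})\exp\Big(\frac{-2t^2}{\sum_{i=1}^n(b_{ij_i}-a_{ij_i})^2}\Big).
\]

\head{Theorem 2} Under Condition 1 and Assumption 2, every $t>0$ satisfies
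\[
\PP\big(|F-\E(F|\mathcal B)|\ge t\big)\le 2\sum_{\bj\in\mathbb N_k^n}\PP(\widetilde A_{\bj})\exp\Big(\frac{-2t^2}{\sum_{i=1}^n c_{i\bj}^2}\Big).
\]

\head{Proof of Theorems 1 and 2} Let $A=\prod_i A_i$ have positive probability, and let $F$ be difference-bounded on $A$ by $(c_1,\ldots,c_n)$. Put $m=\E(F|A)$ and $v=\sum_i c_i^2$. The measure $\PP(\cdot|A)$ on $A$ is the product of the measures $\PP_i(\cdot|A_i)$. If $v>0$, set $s=4t/v$ and apply Lemma 2 to the two functions $g=\pm s(F-m)-st$, with $d_i=sc_i$. Adding the results gives
\begin{equation}\label{cell}
\PP\big(|F-m|\ge t\,\big|\,A\big)\le 2e^{-st+s^2v/8}=2e^{-2t^2/v}.
\end{equation}
If $v=0$, then $F$ is constant on $A$ and the left side is $0$.

On a cell $A=\widetilde A_{\bj}$ of positive probability, $\E(F|\mathcal B)=m$. Multiplying (\ref{cell}) by $\PP(\widetilde A_{\bj})$ and summing over these cells proves Theorem 2.

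For Theorem 1, change each $X_i$ on a null set so that its bounds hold everywhere. Then take $F=S_n$ and $c_{i\bj}=b_{ij_i}-a_{ij_i}$. \hfill$\square$

\medskip
In the two corollaries, $A=\prod_iA_i$ has positive probability and $t>0$. No bound is assumed outside $A$.

\head{Corollary 1} If $a_i\le X_i\le b_i$ on $A_i$ for each $i$, then
\[
\PP\big(|S_n-\E(S_n|A)|\ge t\big)\le 2\PP(A)\exp\Big(\frac{-2t^2}{\sum_i(b_i-a_i)^2}\Big)+1-\PP(A).
\]

\head{Corollary 2} If $F$ is difference-bounded on $A$ by $(c_1,\ldots,c_n)$, then
\[
\PP\big(|F-\E(F|A)|\ge t\big)\le 2\PP(A)\exp\Big(\frac{-2t^2}{\sum_i c_i^2}\Big)+1-\PP(A).
\]

\head{Proof} Use (\ref{cell}) for the part of the event inside $A$. The part outside has probability at most $1-\PP(A)$. For Corollary 1, take $F=S_n$ and $c_i=b_i-a_i$. \hfill$\square$

\head{Note 1} The choice of centre matters in Lemma 1. If $Y$ is centred at its mean, the factor $e^{Y^2/6}$ alone can be close to $e^{c^2/6}$, which already exceeds $e^{c^2/8}$. At the midpoint it is at most $e^{c^2/24}$. The mean is then no longer zero, but this costs nothing, because $1+u\le e^u$ returns it to the exponent with coefficient $1$.

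The coefficients in (\ref{delyon}) need not be guessed. To reach the constant $1/8$ in this way from a bound $e^y\le e^{\alpha y^2}(1+y+\beta y^2)$, one wants $\alpha+\beta=1/2$. The logarithm of the right side then exceeds $y$ by $(1/3-\beta)y^3+O(y^4)$. This must be nonnegative on both sides of $0$, which forces $\beta=1/3$ and $\alpha=1/6$.

\head{Note 2} The table lists the steps in the two standard proofs of Lemma 1 and in ours.

\begin{center}\small
\begin{tabular}{@{}p{.13\textwidth}p{.26\textwidth}p{.26\textwidth}p{.22\textwidth}@{}}
\toprule
 & Two-point proof \cite{Hoeffding} & Tilting proof \cite{BLM} & Present proof\\
\midrule
Auxiliary law & two-point law, by convexity & family of tilted laws & none\\[3pt]
Function studied & $\log(1-p+pe^u)-pu$, for each $p\in[0,1]$ & $\log\E e^{\lambda Y}$, for each law of $Y$ & one function, with no parameter\\[3pt]
Derivatives & two & two, under the expectation & one\\[3pt]
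Estimate & rewrite as $q(1-q)$, bound by $1/4$ & identify a variance, bound by $c^2/4$ & sign of $y^3$\\[3pt]
Last step & Taylor's theorem & Taylor's theorem & $1+u\le e^u$\\
\bottomrule
\end{tabular}
\end{center}

This is where the saving lies. Lemma 2 is a compact arrangement of the familiar iteration: its base case does the work of Markov's inequality, and its inductive step involves only a function of one coordinate. No filtration or conditional form of Lemma 1 is needed.

\section{An Application in Statistical Learning Theory}
Estimate (\ref{cell}) can equally be summed over countably many cells. This covers losses that have no finite mean.

\head{Example 3} Fix a hypothesis $h$ with a finite nonnegative loss $Q(h,z)$, and let $z_1,\ldots,z_n$ be i.i.d. Choose $w>0$ and divide the sample space into the layers $\{(j-1)w\le Q(h,z)<jw\}$, $j\ge1$. Let $\overline Q(z)$ be the mean loss on the layer containing $z$; it is defined almost surely. On every cell the training error is difference-bounded by $(w/n,\ldots,w/n)$, and its cell mean is $\frac1n\sum_i\overline Q(z_i)$. Hence, for $t>0$,
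\[
\PP\Big(\Big|\frac1n\sum_{i=1}^nQ(h,z_i)-\frac1n\sum_{i=1}^n\overline Q(z_i)\Big|\ge t\Big)\le 2e^{-2nt^2/w^2}.
\]
As in Theorems 1 and 2, the centre is random. The bound controls the fluctuation within layers, and the layer frequencies must be handled separately.

\section{Conclusion}
We have proved the distribution-dependent inequalities of Wu and Zhang with their original constants and without quoting any concentration result. Delyon's inequality at the midpoint of the range replaces the second-order analysis in Hoeffding's lemma, and the rest is one induction and a sum over cells. Taking $k=1$ gives equally short proofs of Hoeffding's and McDiarmid's inequalities.

\end{document}
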